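# One Meta-Policy for All f-Divergences and Radii: Distributionally Universal Meta Reinforcement Learning with Observable Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust meta-reinforcement learning requires a divergence and a radius that describe a future shift in the task distribution. Neither is usually known, and one remedy is to train a population of meta-policies and select among them at test time. We determine how much this can gain, for known finite families of episodic tasks with returns in $[0,1]$. When the loss is the cumulative shortfall of the return from 1, which the agent observes, a *single* meta-policy has worst-case loss at most $6V+3$ on every $f$-divergence ball around the training distribution. Here $V$ is the optimal worst-case loss for that ball. On some problems, no population of a given size achieves a factor below 4 on all these balls, even with perfect selection. For goal search with shared dynamics, the optimal factor tends to exactly 4 as the per-episode detection probability tends to zero. When the loss is regret over $k$ episodes, with return variance at most $\sigma^2$ and optimal values known to within $\eta$, the optimal worst-case factor is $\Theta(\sqrt{1+\sigma\sqrt k+\eta k})$, again for every population size. Populations do help for Wasserstein balls of unknown radius, where the optimal worst-case factor for shortfall with $M$ meta-policies is $\Theta(1+(\log k)/M)$.

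## 1 Introduction

A meta-policy is trained on a distribution of tasks so that it learns new tasks quickly. It can fail badly when that distribution changes: a robot trained to find nearby goals may never look for a distant one. Distributionally robust training guards against this by minimizing the worst expected loss over a ball of task distributions. The designer must then choose the ball. A small ball leaves the agent brittle, and a large one makes it slow on ordinary tasks.

Ajay et al. [1] train one meta-policy for each of several radii and use a bandit algorithm to select one over many test tasks. In a goal-search model they show that training for the wrong radius can be very costly, and they leave a general theory of adaptive robustness open. Their method also fixes the divergence, although a poor choice of divergence can be as harmful as a poor choice of radius. Must an agent know, or learn, how the test distribution differs from the training distribution?

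We show that, up to a constant factor, it need not, provided that it observes its own loss and the shift is measured by a divergence satisfying data processing. The main idea is to index meta-policies by a *loss budget*. For each budget $t$, take the meta-policy whose expected loss is at most $t$ on as much training mass as possible. This choice involves no divergence. Running these meta-policies with growing budgets inside a single task competes with every robust meta-policy at once.

Our contribution is this guarantee together with lower bounds for populations. The *price* of a population is its worst-case ratio to an oracle that knows the uncertainty set (Section 3). The table gives the price of the best population of $M$ meta-policies on the worst finite problem.

| Loss | Uncertainty sets | Price |
|---|---|---|
| Shortfall (worst case over $k$) | all $f$-divergence balls | between 4 and 6, for every $M$ |
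| Search time, detection probability $\le\gamma<1$ | all $f$-divergence balls | between 4 and $\frac4\gamma\ln\frac1{1-\gamma}$, for every $M$ |
| Regret over $k$ episodes | all $f$-divergence balls | $\Theta(\sqrt{1+\sigma\sqrt k+\eta k})$, for every $M$ |
| Shortfall over $k$ episodes | Wasserstein balls of one metric | $\Theta(1+(\log k)/M)$ |

In the first three rows one meta-policy attains the upper bound. It uses no earlier test tasks, and its guarantee does not depend on the numbers of tasks, states or actions. The lower bounds allow the population member to be selected with full knowledge of the test distribution.

## 2 Related Work

Robust meta-learning methods optimize for the worst task [5, 15], for conditional value at risk at a fixed level [8], or for a grid of radii of one divergence [1]. Other work bounds the loss caused by a misspecified task distribution [16, 20]. We compare one meta-policy with the optimal robust meta-policy for every divergence and radius.

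Technically, the closest work is on simultaneous approximation of all symmetric norms. Concatenating solutions with geometrically growing budgets goes back to Blum et al. [4], and was developed for all norms in [6, 7]. Gupta, Moondra and Singh [9] prove that simultaneous 4-approximations exist for deterministic set cover and scheduling. They also study portfolios, the analogue of populations, as do Kim et al. [11] for multi-objective RL. We borrow this concatenation and the accompanying rearrangement argument, which is also standard for law-invariant risk measures [13]. In the deterministic problems, an element handled once is finished. Here a meta-policy handles a task only in expectation, and the sets of tasks handled at different budgets need not be nested. Al-Thani, Cui and Nagarajan [3] approximate all moments of the realized cost in adaptive submodular cover, with factors that grow with the moment. We need no submodularity, and our adversary acts on the expected loss of each task.

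We also use restarts analyzed by Markov's inequality [17, 19], randomized doubling [10], and Koopman's allocation of search effort [12]. Model selection uses balancing of base learners [2] and tests against a known optimal value [18]. The one-label trade-off inside our regret lower bound is a version of Lattimore's Pareto frontier argument [14].

## 3 Preliminaries

**Meta-reinforcement learning.** A problem consists of a finite set $\Theta$ of episodic tasks and a training distribution $p$ on $\Theta$, both known at training time. Some tasks may have $p(\theta)=0$. In each episode the agent picks a within-episode policy $a$ from a finite set. It observes one of finitely many trajectories, including a return $Y\in[0,1]$. Given $\theta$ and $a$, the episode is independent of the past. Finite-horizon MDPs with resets and finitely many reward values fit this model, whether tasks differ in rewards or dynamics.

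A meta-policy $\pi$ is a randomized rule that maps histories to choices of $a$. It runs for $k$ episodes on one unknown task. Its loss is either

$$
\text{shortfall: } L_\pi(\theta)=\mathbb E\sum_{i=1}^k(1-Y_i),\qquad\text{or}\qquad
\text{regret: } L_\pi(\theta)=\mathbb E\sum_{i=1}^k(J_\theta-Y_i),
$$

where $J_\theta=\max_a\mathbb E[Y\mid\theta,a]$. Minimizing worst-case shortfall is equivalent to maximizing worst-case return, which is the objective implemented in [1]. The two losses coincide when every task can be solved with return 1. In both cases the loss vectors $L_\pi$ form a polytope.

**Distributional robustness.** For a nonempty set $U$ of task distributions, define

$$
\mathcal R(\pi,U)=\sup_{q\in U}\mathbb E_{\theta\sim q}L_\pi(\theta),\qquad V(U)=\inf_\pi\mathcal R(\pi,U).
$$

Call $U$ *monotone* if $q\in U$ implies $qQ\in U$ for every Markov kernel $Q$ on $\Theta$ with $pQ=p$. If $D$ satisfies the data-processing inequality, then $\{q:D(q\|p)\le\epsilon\}$ and $\{q:D(p\|q)\le\epsilon\}$ are monotone. This covers all $f$-divergences, including total variation and both directions of KL. It also covers Rényi divergences, the sets that define conditional value at risk, and intersections of such balls.

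**Populations.** The price of $\Pi=\{\pi_1,\dots,\pi_M\}$ on a family $\mathfrak U$ of uncertainty sets is

$$
\operatorname{price}(\Pi,\mathfrak U)=\sup_{U\in\mathfrak U}\ \sup_{q\in U}\ \frac{\min_i\mathbb E_qL_{\pi_i}}{V(U)+1}.
$$

The minimum models perfect, free test-time selection. The additive 1 is the largest loss of one episode.

## 4 Distributionally Universal Meta-Reinforcement Learning

### 4.1 Observable Losses

List the subsets of $\Theta$ in order of increasing $p$-mass, with the empty set first. For $t\ge0$, let $E_t$ be the first set for which some meta-policy has $L_\pi(\theta)\le t$ for all $\theta\notin E_t$. Let $\pi_t$ be such a meta-policy. Both can be taken to be step functions of $t$.

> **Algorithm 1: the meta-policy $\pi^\star$ on one test task**
>
> 1. Draw $u$ uniformly from $[0,1)$.
> 2. For stages $j=0,1,\dots$, until $k$ episodes have been played:
>    - Set $t_j=2^{j+u}$ and draw $b_j$ uniformly from $[0,4t_j]$.
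>    - Start $\pi_{t_j}$ with an empty history.
>    - Abandon it as soon as the sum of $1-Y_i$ over this stage exceeds $b_j$.

**Theorem 4.1.** *For every problem with shortfall loss and every monotone set $U$, Algorithm 1 satisfies*

$$\mathcal R(\pi^\star,U)\le 6V(U)+3 .$$

For a test distribution $q$, we may take $U$ to be the intersection of all $f$-divergence balls that contain $q$. Thus $\pi^\star$ competes with a robust oracle that is told *every* $f$-divergence between $q$ and $p$. It keeps no state between tasks, so the shift may also change from one task to the next.

The factor on the training distribution can be brought close to one.

**Corollary 4.2.** *For shortfall loss and any $\delta>0$, there is a meta-policy $\pi$ with*

$$\mathbb E_pL_\pi\le(1+\delta)V(\{p\})+1,\qquad \mathcal R(\pi,U)\le(1+1/\delta)(6V(U)+3)+1$$

*for every monotone $U$.*

### 4.2 Goal Search

In a *search problem*, all tasks share their dynamics. A within-episode policy $a$ produces a trajectory $\tau$ whose law does not depend on $\theta$. The goal is then detected with probability $d_\theta(\tau)\le\gamma$. There is no limit on the number of episodes, and the loss is $L_\pi(\theta)=\mathbb E\,T$, where $T$ is the first episode with a detection.

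A *stationary* meta-policy draws $a$ independently in each episode from a fixed distribution $\alpha$. Its loss is $1/d_\theta(\alpha)$, where $d_\theta(\alpha)$ is its detection probability per episode. Let $V_{\rm stat}(U)$ be the robust value over stationary meta-policies. The model analyzed in [1, Section 4.3] is a search problem with $\gamma=1$ and this benchmark.

For $n\ge1$, let $E'_n$ be the first set in our list for which some $\alpha_n$ has $d_\theta(\alpha_n)\ge2/(n+1)$ for all $\theta\notin E'_n$. Let $\pi^\circ$ play $\alpha_n$ in episode $n$.

**Theorem 4.3.** *In every search problem and for every monotone $U$,*

$$\mathcal R(\pi^\circ,U)\le4V_{\rm stat}(U)-1.$$

*If $\gamma<1$, then also $\mathcal R(\pi^\circ,U)\le4\kappa V(U)-1$, where $\kappa=\frac1\gamma\ln\frac1{1-\gamma}$.*

Hence the unbounded cost of a mismatched radius in [1, Proposition 4.1] can be avoided by one fixed exploration schedule. Since $\kappa\to1$ as $\gamma\to0$, Theorem 6.1 below shows that the constant 4 is sharp.

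### 4.3 Handling Unobservable Regret

Return noise and an unknown optimal value both hide regret from the agent. Call a problem *$(\sigma,\eta)$-monitored* if $\operatorname{Var}(Y\mid\theta,a)\le\sigma^2$ for all $\theta,a$, and there is $\bar J\in[0,1]$ with $J_\theta\in[\bar J,\bar J+\eta]$ for all $\theta$. Put

$$\rho=1+\sigma\sqrt k+\eta k .$$

Every problem is $(\frac12,1)$-monitored.

**Theorem 4.4.** *For every $(\sigma,\eta)$-monitored problem with regret loss and every $t_0>0$, there is a meta-policy $\pi$ such that, for every monotone $U$,*

$$\mathcal R(\pi,U)\le2t_0+(40+12\rho/t_0)\,V(U).$$

*Taking $t_0=\sqrt\rho$ gives price at most $52\sqrt\rho$.*

The price is therefore $O(1)$ for deterministic returns with a known optimal value, $O(k^{1/4})$ for noisy returns with a known optimal value, and $O(k^{1/2})$ in general. Theorem 6.2 shows that all three orders are optimal.

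## 5 Training with a Standard Meta-RL Solver

Computing $\pi_t$ is a nonconvex problem. However, the best single meta-policy solves one convex game. Suppose that $p$ is uniform on $N=|\Theta|$ tasks, as in the reweighting scheme of [1]. For $m=1,\dots,N$, let $C_m=\{q:\max_\theta q(\theta)\le1/m\}$, and define

$$\Phi(\pi)=\max_m\frac{\mathcal R(\pi,C_m)}{V(C_m)+1}.$$

**Proposition 5.1.** *Let $p$ be uniform and let the loss be shortfall or regret. Then $\Phi(\pi)$ equals the price of $\{\pi\}$ on all monotone sets. Suppose an oracle returns, for any weighting of the tasks, a meta-policy of least weighted loss together with its loss vector. Then for $\delta\in(0,1]$, $O(N^2k^2/\delta^2)$ oracle calls produce $\pi$ with $\Phi(\pi)\le(1+\delta)(\min\Phi+\delta)$.*

For shortfall, Theorem 4.1 gives $\min\Phi\le6$. So it suffices to train against one adversary whose payoff is normalized by the best loss attainable at the level it chooses.

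## 6 What a Population Can Add

When the divergence is unknown, populations do not improve the worst-case bounds of Section 4, apart from constant factors. In goal search with $\gamma\to0$ they do not even improve the constant.

**Theorem 6.1.** *For every $M\ge1$, $\gamma\in(0,1]$ and $c<4$, there is a search problem with detection probabilities at most $\gamma$ in which every population of size $M$ has price at least $c$ on the $f$-divergence balls. The same holds for a problem with shortfall loss and a suitable horizon $k$.*

**Theorem 6.2.** *For all $M,k\ge1$, $\sigma\in[0,\frac12]$ and $\eta\in[0,1]$, there is a $(\sigma,\eta)$-monitored problem with regret loss in which every population of size $M$ has price at least $\sqrt\rho/288$ on the $f$-divergence balls.*

Wasserstein balls need not be monotone, because they distinguish between tasks of equal training mass. For them a population helps, and we can say by how much.

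**Theorem 6.3.** *Let the loss be shortfall and let $M,k\ge1$.*

1. *For every problem and every family of uncertainty sets totally ordered by inclusion, some population of size $M$ has price at most $6(1+(\log_2k)/M)$.*
2. *There are a problem and a metric on its tasks for which every population of size $M$ has price at least $(1+(\log_2k)/M)/125$ on the 1-Wasserstein balls around $p$.*

## 7 Discussion

Two features determine whether one meta-policy can replace a population: whether the agent can monitor its loss, and whether the uncertainty sets respect data processing. When both hold, not knowing the shift costs a constant factor. When regret is hidden and the divergence is unknown, the cost is polynomial and a population does not remove it. For transport shifts, logarithmically many meta-policies are necessary and sufficient for a constant factor in the worst case.

The results have limits. The exact constant for general shortfall problems remains open between 4 and 6. A constant factor is informative only when $V(U)$ is well below $k$. We assume a known finite task family and do not treat estimation error. The problems in Theorems 6.1 and 6.2 depend on $M$ and use specially constructed $f$ and very uneven $p$. They do not rule out gains from a population for one known divergence, or from retraining on test tasks.

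## Appendix A: Proofs for Section 4

**Summary of proof.** We bound the loss on each task by a linear function of the indicators that the task lies in the exceptional sets. A single rearrangement of the test distribution then compares all these sets with the level sets of any competing meta-policy.

When a meta-policy uses another as a subroutine, we view the subroutine's episodes as a prefix of an independent, complete $k$-episode run on the same task. This is valid because episodes are conditionally independent.

### A.1 The Rearrangement Step

Write $E\preceq E'$ if $p(E)\le p(E')$ and, in addition, $E=\emptyset$ whenever $E'=\emptyset$. For every meta-policy $\pi$, the set $\{L_\pi>t\}$ is a candidate in the definition of $E_t$. Hence

$$E_t\preceq\{L_\pi>t\}.\tag{1}$$

**Lemma A.1.** *Let $U$ be monotone, let $\ell:\Theta\to[0,\infty]$, and let $\mu$ be a measure on $[0,\infty)$. Suppose that sets $D_t\preceq\{\ell>t\}$, a constant $c$ and a meta-policy $\hat\pi$ satisfy*

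$$L_{\hat\pi}(\theta)\le c+\int\mathbf 1\{\theta\in D_t\}\,\mu(dt)\quad\text{for all }\theta.$$

*Then $\mathcal R(\hat\pi,U)\le c+\sup_{q'\in U}\mathbb E_{\theta\sim q'}\,\mu\big([0,\ell(\theta))\big)$.*

*Proof.* Fix $q\in U$, and let $s$ be its mass outside the support of $p$. Partition $[0,1)$ into consecutive intervals $I_\theta$ of lengths $p(\theta)>0$, in decreasing order of $q(\theta)/p(\theta)$. Let $h$ be the nonincreasing function equal to $q(\theta)/p(\theta)$ on $I_\theta$. Form a second such partition $(I'_\theta)$, in decreasing order of $\ell$.

On the support of $p$, set $Q(\theta,\theta')=|I_\theta\cap I'_{\theta'}|/p(\theta)$. Let $Q$ send every other task to a maximizer of $\ell$ over $\Theta$. Then $pQ=p$, so $q'=qQ\in U$.

If $\{\ell>t\}$ is nonempty, it contains that maximizer, and its intervals $I'_\theta$ form an initial segment of $[0,1)$. Therefore

$$q'(\ell>t)=s+\int_0^{p(\ell>t)}h\ \ge\ s+\int_0^{p(D_t)}h\ \ge\ q(D_t).$$

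If $\{\ell>t\}$ is empty, so is $D_t$, and the inequality $q(D_t)\le q'(\ell>t)$ again holds. Since $q'$ does not depend on $t$, integrating against $\mu$ proves the lemma. ∎

### A.2 Proof of Theorem 4.1

Fix $\theta$ and $u$. Let $\beta_j=\mathbf 1\{\theta\in E_{t_j}\}$, and let $F_j$ be the probability that stage $j$ starts. Thus $F_0=1$ and $F_j=0$ for $j\ge k$. Let $X_j$ be the realized shortfall of the complete run underlying stage $j$. The pair $(X_j,b_j)$ is independent of the event that this stage starts.

If $\beta_j=0$, then $\mathbb EX_j\le t_j$. The stage costs at most $X_j$. It is abandoned only if $b_j<X_j$, which has probability at most $\mathbb EX_j/(4t_j)\le1/4$. If $\beta_j=1$, the stage costs at most $b_j+1$, whose mean is $2t_j+1$.

It follows that

$$F_{j+1}\le\tfrac14F_j+\tfrac34\beta_j,$$

and that the expected shortfall given $u$ is at most $\Sigma+\sum_j\beta_j(t_j+1)$, where $\Sigma=\sum_jF_jt_j<\infty$. This recursion holds for every pattern of the $\beta_j$, so the sets $E_t$ need not be nested. Using $t_{j+1}=2t_j$,

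$$\Sigma\le t_0+\tfrac12\Sigma+\tfrac32\sum_j\beta_jt_j .$$

The expected shortfall given $u$ is thus at most $2t_0+\sum_j\beta_j(4t_j+1)$.

Now $\mathbb E_ut_0=1/\ln2$, and $\mathbb E_u\sum_jg(t_j)=\frac1{\ln2}\int_1^\infty g(t)\,dt/t$ for $g\ge0$. Hence

$$L_{\pi^\star}(\theta)\le\frac1{\ln2}\Big[2+\int_1^\infty\mathbf 1\{\theta\in E_t\}\Big(4+\frac1t\Big)dt\Big].$$

By (1) and Lemma A.1, every $\pi$ satisfies $\mathcal R(\pi^\star,U)\le\sup_{q'\in U}\mathbb E_{q'}\varphi(L_\pi)$, where

$$\varphi(x)=\begin{cases}2/\ln2,&x\le1,\\(4x-2+\ln x)/\ln2,&x\ge1.\end{cases}$$

We have $2/\ln2<3$, $\ln x\le x/8+\ln8-1$, and $4.125/\ln2<6$. These give $\varphi(x)\le6x+3$. Taking the infimum over $\pi$ finishes the proof. ∎

### A.3 Proof of Corollary 4.2

Interleave a meta-policy optimal for $p$ with $\pi^\star$, giving each its own history. Let $A$ and $B$ be their respective cumulative shortfalls. Give the next episode to $\pi^\star$ exactly when $B<\delta A$.

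At all times, $B\le\delta A+1$ and $A\le B/\delta+1$. The total $A+B$ is therefore at most both $(1+\delta)A+1$ and $(1+1/\delta)B+1$. Bound $A$ and $B$ by the shortfalls of the complete runs, take expectations, and apply Theorem 4.1. ∎

### A.4 Proof of Theorem 4.3

Fix $\theta$. Let $\beta_n=\mathbf 1\{\theta\in E'_n\}$, and let $F_n=\Pr(T>n)$ under $\pi^\circ$. Whether $\beta_n$ is 0 or 1,

$$F_n\le\frac{n-1}{n+1}F_{n-1}+\frac2{n+1}\beta_n .$$

Multiplying by $n(n+1)$ and telescoping gives $n(n+1)F_n\le2\sum_{m\le n}m\beta_m$. Since $\sum_{n\ge m}\frac1{n(n+1)}=\frac1m$,

$$L_{\pi^\circ}(\theta)=1+\sum_{n\ge1}F_n\le1+2\sum_{m\ge1}\beta_m.\tag{2}$$

For stationary $\pi$, the definition gives $E'_n\preceq\{L_\pi>(n+1)/2\}$. The next lemma provides the corresponding fact for arbitrary $\pi$.

**Lemma A.2.** *Let $\gamma<1$. For every meta-policy $\pi$ and every $t>0$, there is $\alpha$ such that $d_\theta(\alpha)\ge1/(\kappa t)$ whenever $L_\pi(\theta)\le t$.*

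*Proof.* Since $L_\pi\ge1/\gamma>1$, we may assume $t>1$. Run $\pi$ with detections switched off. The resulting sequence $(a_i,\tau_i)$ has a law independent of $\theta$. Put

$$x=1-1/t,\qquad\lambda=-\ln x\ge1/t,\qquad\alpha=\sum_{i\ge1}(1-x)x^{i-1}\operatorname{Law}(a_i).$$

Let $H_n=\kappa\sum_{i\le n}\mathbb E\,d_\theta(\tau_i)$. For $d\in[0,\gamma]$ we have $1-d\ge e^{-\kappa d}$. Jensen's inequality, followed by the tangent bound for $e^{-H}$ at $H=\lambda n$, gives

$$\Pr(T>n)=\mathbb E\prod_{i\le n}(1-d_\theta(\tau_i))\ge e^{-H_n}\ge x^n(1+\lambda n-H_n).$$

Sum over $n\ge0$, using $\sum x^n=t$, $\sum nx^n=xt^2$ and $\sum x^nH_n=\kappa xt^2d_\theta(\alpha)$. This yields

$$L_\pi(\theta)\ge t+xt^2\big(\lambda-\kappa d_\theta(\alpha)\big).$$

If $L_\pi(\theta)\le t$, then $d_\theta(\alpha)\ge\lambda/\kappa\ge1/(\kappa t)$. ∎

Thus $E'_n\preceq\{L_\pi>(n+1)/(2\kappa)\}$ for every $\pi$. Apply Lemma A.1 to (2), with $\mu$ placing mass 2 at each point $(n+1)/(2\kappa)$, $n\ge1$. For $x\ge1$ we have $\mu([0,x))\le2(2\kappa x-1)$. Hence $\mathcal R(\pi^\circ,U)\le4\kappa\mathcal R(\pi,U)-1$. For stationary $\pi$, the same argument applies with $\kappa$ replaced by 1. ∎

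### A.5 Proof of Theorem 4.4

Define $E_t$ and $\pi_t$ using regret. Set $t_j=2^jt_0$ and $b_j=16t_j+6\sigma\sqrt k$. In stage $j$, start $\pi_{t_j}$ afresh. Abandon it once $Z_n=\sum_{i\le n}(\bar J-Y_i)$ exceeds $b_j$, where episodes are numbered within the stage.

Fix $\theta$ and write $m(a)=\mathbb E[Y\mid\theta,a]$. Then

$$Z_n=X_n-n(J_\theta-\bar J)+W_n,\qquad X_n=\sum_{i\le n}(J_\theta-m(a_i)),\qquad W_n=\sum_{i\le n}(m(a_i)-Y_i).$$

Here $X_n$ is nondecreasing, with $\mathbb EX_k=L_{\pi_{t_j}}(\theta)$. The process $W_n$ is a martingale with $\mathbb EW_k^2\le\sigma^2k$.

Suppose $\theta\notin E_{t_j}$. The stage has expected regret at most $t_j$. Abandonment requires $X_k>8t_j$ or $\max_nW_n>3\sigma\sqrt k$. By Markov's inequality and the $L^2$ maximal inequality for martingales, its probability is at most $1/8+1/9<1/4$.

For any $\theta$, conditional on the earlier stages, the length $\nu$ of the stage is a bounded stopping time, and $Z_\nu\le b_j+1$. Optional stopping gives

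$$\mathbb EX_\nu\le b_j+1+\eta k\le16t_j+6\rho.$$

With $F_j$, $\beta_j$ and $\Sigma$ as in A.2, we get $F_{j+1}\le F_j/4+\beta_j$, and so $\Sigma\le2t_0+4\sum_j\beta_jt_j$. Therefore

$$L_\pi(\theta)\le\Sigma+\sum_j\beta_j(16t_j+6\rho)\le2t_0+\Big(20+\frac{6\rho}{t_0}\Big)\sum_j\beta_jt_j .$$

Apply (1) and Lemma A.1, noting that $\sum_{j:\,t_j<x}t_j\le2x$. ∎

## Appendix B: Proof of Proposition 5.1

Kernels that preserve the uniform distribution are doubly stochastic. Each $C_m$ is therefore monotone, and the price of $\{\pi\}$ is at least $\Phi(\pi)$.

Conversely, let $U$ be monotone and let $q\in U$ have sorted coordinates $q_1\ge\dots\ge q_N$. Set $q_{N+1}=0$ and $w_m=m(q_m-q_{m+1})$, so that $\sum_mw_m=1$. Then $q$ is the mixture, with weights $w_m$, of the uniform distributions on its $m$ largest coordinates. For any $\pi'$, let $q'\in U$ be the permutation of $q$ sorted in the same order as $L_{\pi'}$. We obtain

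$$\mathbb E_qL_\pi\le\sum_mw_m\mathcal R(\pi,C_m)\le\Phi(\pi)\sum_mw_m\big(\mathcal R(\pi',C_m)+1\big)=\Phi(\pi)\big(\mathbb E_{q'}L_{\pi'}+1\big).$$

Thus $\mathbb E_qL_\pi\le\Phi(\pi)(V(U)+1)$, which proves the first claim.

For the second claim, consider $\min_\pi\max_{w\in\mathcal W}\langle w,L_\pi\rangle$ for a polytope $\mathcal W\subset\{w\ge0:\sum_\theta w_\theta\le1\}$. Let $w$ follow projected online gradient ascent, and let the oracle respond to each iterate. With a tuned step size, gradient ascent has regret at most $DG\sqrt n$ after $n$ rounds, where $D$ bounds the diameter and $G$ bounds the gradient norms [21]. Here $D\le\sqrt2$ and $G\le k\sqrt N$. After $\lceil2Nk^2/\delta^2\rceil$ rounds, the uniform mixture of the responses is therefore within $\delta$ of the value.

Apply this first to each $C_m$, obtaining $\hat v_m\in[V(C_m),V(C_m)+\delta]$. Then apply it to the convex hull of the sets $C_m/(\hat v_m+1)$. The objective $\hat\Phi$ of this last game satisfies $\hat\Phi\le\Phi\le(1+\delta)\hat\Phi$, which gives the bound. ∎

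## Appendix C: Proofs of Theorems 6.1 and 6.2

**Summary of proof.** We first show that, for one fixed training distribution, $f$-divergence balls can encode any increasing sequence of loss targets. We then choose targets that an oracle can meet. Finally we find a single test distribution on which every member of the population misses them.

### C.1 Encoding Loss Targets in a Divergence

**Lemma C.1.** *Partition $\Theta$ into nonempty classes $G_0,\dots,G_S$. Fix $\bar c\ge1$ and put $\omega=1/(3S\bar c)$. Let $p$ give mass $\omega^s$ to $G_s$ for $s\ge1$ and the rest to $G_0$, uniformly within classes. For any $0<\epsilon\le c_1\le\dots\le c_S\le\bar c$, there is an $f$-divergence ball $U$ around $p$ with these properties.*

1. *For each $s\ge1$, there is $q^s\in U$ such that $\mathbb E_{q^s}\ell\ge(\epsilon/c_s)\operatorname{avg}_{G_s}\ell$ for all $\ell\ge0$.*
2. *If $0\le\ell\le c_s$ on each $G_s$ with $s\ge1$, and $0\le\ell\le b$ on $G_0$, then $\sup_{q\in U}\mathbb E_q\ell\le\epsilon+b+1$.*

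*Proof.* Put $c_0=0$ and

$$f(x)=\sum_{s=1}^S(c_s-c_{s-1})(x-\omega^{1-s})_+,\qquad U=\Big\{q:\sum_\theta p(\theta)f\Big(\frac{q(\theta)}{p(\theta)}\Big)\le\epsilon\Big\}.$$

The function $f$ is convex and nonnegative, and it vanishes on $[0,1]$. In particular $U$ is convex.

For the first property, set $w=\epsilon/c_s$ and $q^s=(1-w)p+w\operatorname{Unif}(G_s)$. The likelihood ratio is at most 1 outside $G_s$. On $G_s$ it is $x=1-w+w\omega^{-s}\le\omega^{-s}$, where $f(x)\le c_s(x-1)\le c_sw\omega^{-s}$. Hence $q^s\in U$, and the claimed inequality is immediate.

For the second, note that $c_sx\le f(x)+c_s\omega^{1-s}$ for all $x\ge0$. Apply this to the likelihood ratios on $G_s$ and sum with weights $p$. For $q\in U$ we get $\sum_{s\ge1}c_sq(G_s)\le\epsilon+S\bar c\,\omega\le\epsilon+1$. ∎

### C.2 Proof of Theorem 6.1

Let $a_0=\max\{2,\lceil1/\gamma\rceil\}$. The tasks are $\theta\in\{1,\dots,n_*\}$ and the actions are $a\in\{a_0,\dots,n_*\}$, with $n_*$ chosen below. Action $a$ detects the goal with probability $\mathbf 1\{\theta\le a\}/a$, and nothing else is observed. We also allow idle episodes, which never detect the goal.

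**Lemma C.2.** *Let $A,\Gamma\ge2$ be integers with $B=\Gamma A\le n_*$. For any meta-policy and $s\in\{A,\dots,B\}$, put*

$$X(s)=\frac1s\sum_{n=2A}^{2B}\Pr(T>n\mid\theta=s).$$

*Then $0\le X(s)\le2\Gamma$, and $\sum_{s=A}^BX(s)/s\ge4\ln\Gamma-14$.*

*Proof.* The first claim follows by counting terms. By linearity, it suffices to prove the second for a deterministic action sequence $(a_i)$.

Fix $n\in[2A,2B]$. We have $\Pr(T>n\mid s)\ge e^{-H(s)}$, where $H(s)=\sum_{i\le n}\mathbf 1\{s\le a_i\}/(a_i-1)$ and idle episodes contribute zero. Since $A\ge2$, we have $\sum_{s=A}^BH(s)\le n$.

Set $\lambda=4/n^2$ and

$$\psi(s)=\min_{h\ge0}\Big(\frac{e^{-h}}{s^2}+\lambda h\Big)=\begin{cases}\lambda\big(1+2\ln\frac n{2s}\big),&s\le n/2,\\ s^{-2},&s\ge n/2.\end{cases}$$

This function is decreasing, and $\int_0^v\psi=\lambda v(3+2\ln\frac n{2v})$ for $v\le n/2$. Consequently,

$$\sum_{s=A}^B\frac{e^{-H(s)}}{s^2}\ge\int_A^B\psi-\lambda n=\frac4n-\frac1B-\frac{4A}{n^2}\Big(3+2\ln\frac n{2A}\Big).$$

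Sum over $n=2A,\dots,2B$. The first term contributes at least $4\ln\Gamma$, and the second subtracts at most 2. The third is decreasing in $n$ in absolute value, so it subtracts at most

$$\frac3A+2\int_1^\infty\frac{3+2\ln v}{v^2}\,dv=\frac3A+10\le12.\qquad∎$$

**The problem.** Fix $\delta\in(0,1)$. Choose $\Gamma$ with $(4\ln\Gamma-14)/(\ln\Gamma+1)\ge4-\delta$, and an integer $m>2\Gamma^2(\ln M)/\delta^2$. Put $B_0=a_0$. For $j=1,\dots,m+1$, choose an integer $A_j>B_{j-1}$ so large that

$$(m+1)(B_{j-1}\ln s+2)\le\delta s\qquad\text{for all }s\ge A_j,\tag{3}$$

and put $B_j=\Gamma A_j$. Set $n_*=A_{m+1}$.

Take $p$ from Lemma C.1 with $\bar c=2n_*$ and $G_0=\{1,\dots,a_0\}$. The remaining classes are the other tasks, one per class, in increasing order. None of these choices depends on the population.

**Scales that are bad for every member.** Fix a population of size $M$. For $j\le m$, independently draw $s_j\in\{A_j,\dots,B_j\}$ with probability proportional to $1/s_j$. Let $X_{i,j}$ be the quantity of Lemma C.2 for member $i$ and block $j$.

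The normalizing sum is at most $\ln\Gamma+1$, so $\mathbb EX_{i,j}(s_j)\ge4-\delta$. By Hoeffding's inequality, the average over $j$ falls below $4-2\delta$ with probability at most $e^{-m\delta^2/(2\Gamma^2)}<1/M$. We can therefore fix $s_1,\dots,s_m$ such that, for every member $i$,

$$\frac1m\sum_{j=1}^m\frac{L_{\pi_i}(s_j)}{s_j}\ge\frac1m\sum_{j=1}^mX_{i,j}(s_j)\ge4-2\delta.\tag{4}$$

**The oracle.** Set $s_0=a_0$ and $s_{m+1}=n_*$. In phase $j=0,\dots,m$, play action $s_j$ for $\lceil s_j\ln s_{j+1}\rceil$ episodes. In phase $m+1$, play $s_{m+1}$ forever.

Consider $\theta\in(s_{j-1},s_j]$ with $j\ge1$. The phases before $j$ take at most $j(B_{j-1}\ln s_j+1)$ episodes. Each phase $r\ge j$ lasts at most $s_r$ episodes in expectation if it is reached. Each phase $r>j$ is reached with probability at most $1/s_r$. By (3), the loss on $\theta$ is at most $(1+\delta)s_j$. Likewise, the loss on $G_0$ is at most $a_0+m+1\le\delta A_1$.

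Apply Lemma C.1 with $\epsilon=A_1$ and target $(1+\delta)s_j$ for each $\theta\in(s_{j-1},s_j]$. Since (3) gives $2\le\delta A_1$, the resulting ball satisfies

$$V(U)+1\le(1+\delta)A_1+2\le(1+2\delta)A_1 .$$

Let $q\in U$ be the average of the distributions that Lemma C.1 provides for the tasks $s_1,\dots,s_m$. By (4), every member has $\mathbb E_qL_{\pi_i}\ge A_1(4-2\delta)/(1+\delta)$. The price is therefore at least

$$\frac{4-2\delta}{(1+\delta)(1+2\delta)},$$

which exceeds $c$ for small $\delta$.

**Shortfall loss.** Set $k=2n_*$. Replace each task $\theta$ by the tasks $(\theta,z)$ with a key $z\in\{1,\dots,k^2\}$, placed in the same class. Action $a$ now returns 0 and reveals $z$ with probability $\mathbf 1\{\theta\le a\}/a$. Add one action for each key, which returns 1 if the key is correct and 0 otherwise.

The oracle searches as before and then plays the revealed key. Its shortfall is at most its expected search time.

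For any meta-policy, consider the run in which all key guesses return 0, up to the first revelation time $T$. It is a search strategy with idle episodes, and it is independent of $z$. For uniform $z$, the actual run agrees with it through episode $\min(T,k)$ except with probability at most $k/k^2$. The shortfall averaged over $z$ is thus at least

$$\mathbb E\min(T,k)-1=\sum_{n=1}^{k-1}\Pr(T>n).$$

Since $k>2B_m$, this sum contains all the terms used in (4). The rest of the argument is unchanged. ∎

### C.3 Proof of Theorem 6.2

We first record a simple example. Take two equally likely deterministic two-armed bandits, each with return 1 on a different arm and 0 on the other. For $U=\{p\}$ we have $V(U)=1/2$, so

$$\text{every population has price at least }1/3.\tag{5}$$

Put $\Delta=\eta/4+\sigma/(8\sqrt k)$ and $D=k\Delta\ge(\rho-1)/8$. If $D<4$, then $\rho<33$ and (5) suffices. Otherwise let $K=\lfloor\sqrt D\rfloor$, so that $K+1\le K^2\le D\le k$.

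**The problem.** There are arms $0,\dots,K$, and tasks $(y,z)$ with label $y\in\{1,\dots,m\}$, $m=2^M+1$, and hidden index $z\in\{0,\dots,K\}$. Every observation displays the label.

- Arm 0 returns $\frac12\pm\frac\sigma2$. The plus sign has probability $\frac12$ if $z=0$, and $\frac12-\frac1{8\sqrt k}$ otherwise.
- Arm $a\ge1$ returns $\frac12+\frac\eta4$ if $a=z$, and 0 otherwise.

Add a task $\theta_0$ in which every arm returns $\frac12$. The problem is $(\sigma,\eta)$-monitored with $\bar J=\frac12$.

Let $O_y=\{(y,0)\}$ and $P_y=\{(y,z):z\ge1\}$. Take $p$ from Lemma C.1, with $\bar c=D$ and the classes in the order

$$\{\theta_0\},\ O_1,\dots,O_m,\ P_m,\dots,P_1.$$

**A trade-off at each label.** Say that $\pi$ *checks* at $y$ if $L_\pi(y,0)>K/8$. We claim that if it does not check at $y$, then $\operatorname{avg}_{P_y}L_\pi\ge D/2$.

In task $(y,0)$, each pull of a nonzero arm has regret $1/2$. So the expected number of such pulls is at most $K/4$. For uniform $z\ge1$, arm $z$ is therefore never pulled in that task with probability at least $3/4$.

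Sample the $k$ signs for arm 0 in advance. The event that arm $z$ is never pulled is the same function of these signs and the agent's randomness in tasks $(y,0)$ and $(y,z)$. The KL divergence between the two laws of the signs is $-\frac k2\ln(1-\frac1{16k})\le\frac1{30}$. By Pinsker's inequality, their total variation distance is below $1/4$.

Averaged over $z$, the event thus has probability at least $1/2$ in task $(y,z)$. On this event every arm played has gap at least $\Delta$. This proves the claim.

**Defeating the population.** Each label determines the subset of members that check there. Since $m>2^M$, two labels $i<i'$ determine the same subset.

Apply Lemma C.1 with $\epsilon=1$ and these targets:

- $1$ on $O_y$ for $y\le i$;
- $K+1$ on $O_y$ and $P_y$ for $y>i$;
- $D$ on $P_y$ for $y\le i$.

They are nondecreasing in the class order. An oracle first pulls arm 0 to see the label. If $y\le i$, it stays with arm 0. Otherwise it tries each nonzero arm once, and then plays the one with positive return, or arm 0 if there is none. It meets all targets and has zero regret on $\theta_0$. Hence $V(U)\le2$.

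Let $q\in U$ be the average of the distributions that Lemma C.1 provides for $O_i$ and $P_{i'}$. A member that checks at $i$ has $\mathbb E_qL\ge K/16$. A member that does not check at $i$ does not check at $i'$ either, so it has $\mathbb E_qL\ge D/(4(K+1))\ge K/8$.

The price is therefore at least $K/48\ge\sqrt D/96\ge\sqrt\rho/288$, since $\rho\le8D+1\le9D$. ∎

## Appendix D: Proof of Theorem 6.3

**Upper bound.** Fix $j\in\{0,\dots,\lceil\log_2k\rceil\}$. For the sets $U$ in the family with $V(U)\le2^j$, the sets of loss vectors $\{L_\pi:\mathcal R(\pi,U)\le2^j\}$ are nonempty, compact and nested. So one meta-policy $\pi^{(j)}$ satisfies $\mathcal R(\pi^{(j)},U)\le2^j$ for all these $U$. If there is no such $U$, choose $\pi^{(j)}$ arbitrarily.

Split these meta-policies into at most $M$ groups, each of size at most $g=\lceil(1+\lceil\log_2k\rceil)/M\rceil$. Merge each group into one meta-policy that gives every episode to a component with the least cumulative shortfall.

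If the complete run of one component has shortfall $X$, then no component in its group accumulates more than $X+1$. The merged shortfall is thus at most $g(X+1)$. Given $U$, choose the least $j$ with $V(U)\le2^j$. The group containing $\pi^{(j)}$ has robust loss at most $g(2^j+1)\le2g(V(U)+1)$. Finally, $2g\le6(1+(\log_2k)/M)$.

**Lower bound.** Let $\Lambda=\lfloor(\log_2k)/3\rfloor$. If $\Lambda<\max\{M,3\}$, then $1+(\log_2k)/M\le10$, and example (5) suffices with radius zero. Assume otherwise, and set $K=2^{\Lambda+1}$. Note that $\Lambda K\le k$.

There are anchor tasks $x_0,\dots,x_\Lambda$, in which every arm returns 1. There are also disjoint groups $G_1,\dots,G_\Lambda$ of $K$ tasks each. Each task in a group has its own arm, and it returns 1 on that arm and 0 on all others.

Put $p(x_j)=2^j/K$ for $j\ge1$, and give the remaining mass to $x_0$. Distinct tasks within $\{x_j\}\cup G_j$ are at distance $k^j$. All other distinct pairs are at distance $k^{\Lambda+1}$. This is an ultrametric. Let $U_j$ be the Wasserstein ball of radius $p(x_j)k^j$.

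For $q\in U_j$, an optimal coupling moves at most $1/k$ mass by a distance of $k^{j+1}$ or more. This mass contributes at most 1 to the loss. All other mass stays at an anchor or moves from $x_i$ to $G_i$ for some $i\le j$.

An oracle tries the arms of $G_j,G_{j-1},\dots,G_1$ in that order, and keeps the first arm that returns 1. This gives

$$V(U_j)\le1+\sum_{i\le j}2^i(j-i+1)\le1+4\cdot2^j .$$

Now let $x=\Lambda/(5M)$ and $n=\lceil2xK\rceil\le k$. For any meta-policy, consider the first $n$ arms that it plays when all returns are zero. A group task whose arm is absent from this random list incurs shortfall at least $n$.

If the average shortfall on $G_j$ is at most $xK$, the list must therefore contain at least $K/2$ arms of $G_j$ in expectation. This can hold for at most $2n/K\le4x+2/K$ groups. Since $M\le\Lambda$ and $K\ge16$,

$$M(4x+2/K)\le\tfrac45\Lambda+\tfrac18\Lambda<\Lambda .$$

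So there is a group $G_j$ on which every member of the population has average shortfall above $xK$.

Let $q\in U_j$ spread the mass of $x_j$ uniformly over $G_j$. Every member has $\mathbb E_qL\ge2^jx$. The price is therefore at least

$$\frac{2^jx}{2+4\cdot2^j}\ge\frac{\Lambda}{25M}\ge\frac{1+(\log_2k)/M}{125},$$

where the last step uses $M\le\Lambda$ and $\log_2k\le4\Lambda$. ∎
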